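# Statistical Optimality of Randomized SVD and the Limits of Matrix-Free Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized SVD (RSVD) accesses a data matrix only through matrix–vector products, and polylogarithmically many products suffice to reproduce the statistical accuracy of the exact SVD. The exact SVD is, however, inefficient when the noise is not Gaussian. We study how much better any algorithm can do with $o(n)$ products, when the data are an $n\times n$ rank-one signal plus iid noise with a smooth density. Queries may be arbitrary and adaptive, answers are exact, and computation is unlimited. For every iid prior on the signal, we show that the accuracy of such an algorithm is at most the fixed point of approximate message passing for *Gaussian* noise of the same variance. For a uniformly distributed signal direction this is the accuracy of RSVD. Thus $O(\log^2 n)$ products attain the optimum, while any fixed improvement requires $\Omega(n)$ products. The same theorem gives an unconditional $\Omega(n)$ bound in the conjectured hard phase of sparse PCA. We also obtain row-wise lower bounds, and show that the phase transitions of RSVD in the number of passes hold for all algorithms that use only products.

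## 1 Introduction

Many statistical procedures start from a matrix $\hat M=M+E$, where $M$ is a low-rank signal and $E$ is noise, and estimate the singular vectors of $M$ by those of $\hat M$. For large matrices these vectors are computed iteratively. RSVD (Halko et al., 2011), Lanczos iteration and first-order optimization methods are all *matrix-free*: they use $\hat M$ only to form products $\hat Mv$. When $\hat M$ is given implicitly, no other access is available.

Zhang and Tang (2022) studied the statistical cost of this restriction for RSVD. They showed that its error passes through three regimes as the number $g$ of power iterations grows, and that for large enough $g$ it has the rates and row-wise limit laws of the exact SVD. Their lower bounds concern RSVD alone.

The exact SVD is not the statistical optimum, for two reasons. First, it ignores the shape of the noise distribution. If the noise has variance one and Fisher information $\mathcal I$, then applying the score function to every entry multiplies the squared signal-to-noise ratio by $\mathcal I$ (Lesieur et al., 2015; Perry et al., 2018). This factor exceeds one for every non-Gaussian law and can be arbitrarily large. Second, the SVD ignores structure in the signal, such as sparsity. Approximate message passing (AMP) exploits part of that structure, and exhaustive search can exploit more (Lelarge and Miolane, 2019). It is therefore natural to ask which of these gains a matrix-free algorithm can obtain without essentially reading the whole matrix.

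This paper answers the question for the symmetric rank-one model. With $o(n)$ products, the shape of the noise gives no gain, and the structure of the signal gives no gain beyond the AMP fixed point. The result has the form of a Gauss–Markov theorem: linear *access* to the data reduces the Fisher information to the inverse variance, however nonlinear and adaptive the algorithm is. For unstructured signals it shows that RSVD is optimal, including the constant, at every signal strength.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The $i$th row of $A$ is $A_i$, and $e_i$ is the $i$th standard basis vector. The angle between the lines spanned by $v$ and $x$ is $\Theta(v,x)$. Throughout, $\zeta$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function. Constants $C,c>0$ may change from line to line.

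### 1.2 Randomized SVD and matrix-free algorithms

For a symmetric $\hat M$, RSVD draws an $n\times\tilde k$ standard Gaussian matrix $G$ and returns the leading left singular vector $\hat u_g$ of $\hat M^gG$. Let $\hat u_{\rm svd}$ be the leading singular vector of $\hat M$, and let $\hat\sigma_1\ge\hat\sigma_2$ be its two largest singular values. We take $\tilde k=\lceil30\log n\rceil$. Theorem 1 of Zhang and Tang (2022) then gives, with probability $1-O(n^{-3})$,
$$
\sin\Theta(\hat u_g,\hat u_{\rm svd})\le 6(n/\tilde k)^{1/2}(\hat\sigma_2/\hat\sigma_1)^g. \tag{1.1}
$$

**Definition 1.** A *matrix-free algorithm* proceeds in rounds. In each round it chooses finitely many vectors $v$, as measurable functions of a random seed and all earlier answers, and receives the exact products $\hat Mv$. It finally outputs a unit vector $\hat u$. Its *transcript* $\mathcal T$ consists of the seed and the answers. We write $T\geq 1$ for a deterministic bound on the total number of products.

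RSVD uses $g$ rounds and $T=g\tilde k$ products. With $T=n$ an algorithm can read all of $\hat M$.

## 2 Theoretical results

We consider the model
$$
\hat M=\frac{\lambda}{\sqrt n}\,xx^\top+E. \tag{2.1}
$$
The coordinates of $x\in\mathbb R^n$ are iid copies of a variable $X\sim\pi$ with $\mathbb EX^2=1$. The matrix $E$ is symmetric and independent of $x$. The algorithm may know $\lambda>0$, $\pi$ and the law of $E$.

**Assumption 1.** The entries $E_{jk}$, $j\le k$, are iid with mean zero, variance one and density $\rho=e^{-V}$ on $\mathbb R$, where $V''$ is bounded and Lipschitz.

After standardization, this covers the Gaussian and logistic laws and Student's $t$ with more than two degrees of freedom. It also covers any bounded variable plus an independent Gaussian of arbitrarily small fixed variance.

Let $\operatorname{mmse}(\gamma)=\mathbb E\{X-\mathbb E[X\mid\sqrt\gamma X+\zeta]\}^2$, which is continuous and nonincreasing on $[0,\infty)$ (Guo et al., 2011). Define
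$$
F(q)=1-\operatorname{mmse}(\lambda^2q),\qquad q_0=F(0),\qquad q_g=F(q_{g-1}),\qquad q_*=\inf\{q\ge0:F(q)<q\}.
$$
None of these quantities depends on $\rho$.

**Theorem 1.** *Fix $\lambda$ and $\pi$, and let Assumption 1 hold. For every matrix-free algorithm with $T=o(n)$ and every $\epsilon>0$,*
$$
\mathbb P\{\cos^2\Theta(\hat u,x)>q_*+\epsilon\}\to0 .
$$
*If the algorithm uses a fixed number $g$ of rounds, the same holds with $q_g$ in place of $q_*$.*

A diagonal argument gives an equivalent form. For every $\epsilon>0$ there is $c>0$ such that, for large $n$, no algorithm with $T\le cn$ exceeds $q_*+\epsilon$ with probability greater than $\epsilon$.

The next result is row-wise. It says that the whole transcript is worth at most one Gaussian observation of a typical coordinate, even to a statistician who knows all the other coordinates. For a loss $\ell$, let
$$
R_\ell(\gamma)=\mathbb E\,\inf_{b}\,\mathbb E[\ell(X,b)\mid\sqrt\gamma X+\zeta]
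$$
be the Bayes risk in the scalar Gaussian problem.

**Theorem 2.** *In the setting of Theorem 1, let $\ell:\mathbb R^2\to[0,1]$ be continuous. Let $\hat x_i$ be any function of $\mathcal T$ and $(x_j)_{j\ne i}$. Then*
$$
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,\ell(x_i,\hat x_i)\ \ge\ R_\ell(\lambda^2q_*).
$$

**Remark 1 (Ideas of the proof).** Changing $x_i$ translates row $i$ of $\hat M$ in the direction $u=x/\sqrt n$, which has Fisher information about $\lambda^2\mathcal I$. The algorithm cannot distinguish this translation from any other displacement with the same action on its queries. We use this freedom twice.

First, we replace $u$ by a shorter vector $y$ that has small entries and the same inner products with the queries. Second, we move entry $(i,j)$ by $y_j\tau(E_{ij})$ instead of $y_j$, where $\tau$ approximates the Stein kernel of $\rho$. This lowers the cost to about $\lambda^2\|y\|^2$. It also disturbs the answers, but a spectral norm bound shows that the disturbance is cheap to undo for most rows, simultaneously for all query spaces of dimension $o(n)$.

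The resulting likelihood ratio is that of a Gaussian shift. A stopping argument then shows that $\|y\|^2$ never passes $q_*+\epsilon$. It applies the Gaussian comparison only once, so errors do not accumulate over rounds.

The choice of a displacement within the level sets of a linear map comes from the variational formula for the Fisher information of a marginal (Ball et al., 2003; Artstein et al., 2004). Here the linear map is chosen adaptively, and we control the whole likelihood ratio.

**Remark 2 (Sharpness).** Suppose that $X$ is bounded and the noise is sub-Gaussian. If $\mathbb EX\ne0$, Bayes-optimal AMP attains $q_g$ with $g$ products. If $\mathbb EX=0$ and $\lambda>1$, it can be started from a spectral estimate. In both cases it approaches the smallest positive fixed point of $F$; see Montanari and Venkataramanan (2021), and Chen and Lam (2021) for non-Gaussian noise. That fixed point equals $q_*$ whenever the graph of $F$ crosses the diagonal there.

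**Remark 3 (Scope).** Some smoothness is necessary. If the entries of $\hat M$ take finitely many values, one exact product with $(1,b,b^2,\dots)^\top$ reveals $\hat M$ when $b$ is large. No such theorem can therefore hold for unweighted graphs in exact arithmetic. On the other hand, our bounds apply to each spike in a sum of independent spikes, because the other spikes can be included in the seed.

### 2.1 Refined bounds for Gaussian signals

For a centered prior, $q_g=0$ for every fixed $g$. The next bound describes how many rounds are needed to leave this regime, and it allows $\lambda$ and $g$ to grow with $n$.

**Theorem 3.** *Let $\pi=N(0,1)$ and let Assumption 1 hold. For every $\epsilon\in(0,1)$ there are $C,c>0$, depending only on $\epsilon$ and $\rho$, with the following property. If $n\ge2$, $1\le\lambda\le n$ and $T\log n\le cn$, then every matrix-free algorithm with $g$ rounds satisfies*
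$$
\mathbb E\sin^2\Theta(\hat u,x)\ \ge\ \frac{1-\epsilon}{1+\min\Big\{\lambda^2,\ C\,\dfrac{T\log n}{n}\,\{(1+\epsilon)\lambda^2\}^g\Big\}} .
$$

### 2.2 Comparison with existing results

Simchowitz et al. (2018) proved logarithmic query lower bounds for a uniformly distributed spike in Gaussian noise. The recursion over rounds in our proof of Theorem 3 follows their strategy. Kacham and Woodruff (2023) showed, also for Gaussian noise, that $m$ linear measurements per round require $\Omega(\log(n^2/m)/\log\log n)$ rounds. Zhang (2026) located the critical degree for polynomial methods in the spiked Gaussian orthogonal ensemble.

Other lower bounds reduce adaptive algorithms to block Krylov iteration (Chewi et al., 2023; Bakshi and Narayanan, 2023; Dereziński et al., 2026). That reduction needs rotation invariance, which fails for non-Gaussian independent entries. These works bound the cost of reaching spectral accuracy, whereas Theorem 1 bounds the cost of exceeding it.

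The results closest to Theorem 1 are those of Celentano et al. (2020) and Montanari and Wu (2024). They proved that AMP is optimal among first-order methods with Lipschitz updates and a fixed number of iterations, and the comparison with a scalar Gaussian channel appears in their work. Montanari and Wein (2025) proved a corresponding result for polynomials of constant degree. Theorem 1 removes all regularity conditions on the algorithm and raises the number of products from $O(1)$ to $o(n)$. We are not aware of an earlier result of this kind, even for Gaussian noise.

Universality theorems for iterative methods (Chen and Lam, 2021; Gorini et al., 2026) show that suitably regular algorithms behave as they do on Gaussian matrices. This fails for our class, since the single query $e_1$ reveals the noise law. Theorem 1 instead bounds the information that the transcript carries about the signal.

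## 3 Applications

### 3.1 Optimality of RSVD

For $\pi=N(0,1)$ the direction of $x$ is uniform on the sphere, $F(q)=\lambda^2q/(1+\lambda^2q)$, and $q_*=(1-\lambda^{-2})_+$.

**Corollary 1.** *Let $\pi=N(0,1)$, let Assumption 1 hold, and suppose $\mathbb EE_{12}^4<\infty$. Every matrix-free algorithm with $T=o(n)$ satisfies*
$$
\cos^2\Theta(\hat u,x)\le(1-\lambda^{-2})_++o_{\mathbb P}(1).
$$
*RSVD with $g=\lceil C_\lambda\log n\rceil$ attains equality.*

For example, let the noise be $\pm\sqrt{1-\sigma^2}+\sigma\zeta$ with a fair random sign and a small fixed $\sigma$. Its Fisher information is approximately $\sigma^{-2}$. Entrywise transformation followed by the SVD gives a nonvanishing correlation with $x$ as soon as $\lambda^2\mathcal I>1$ (Perry et al., 2018). Combining this with Corollary 1, the number of products needed for a nonvanishing correlation is $\Theta(n)$ when $\mathcal I^{-1/2}<\lambda\le1$, and $O(\log^2n)$ when $\lambda>1$.

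### 3.2 Phase transition sharpness

Let $\pi=N(0,1)$ and $\lambda^2=n^\beta$ with $\beta\in(0,1]$. Let the noise be sub-Gaussian and satisfy Assumption 1. Allow a fixed number $g$ of rounds, with $\tilde k\asymp\log n$ products in each. This is the scaling of the phase diagram of Zhang and Tang (2022). Theorem 3 and (1.1) give the following orders for $\mathbb E\sin^2\Theta$, up to logarithmic factors.

| Rounds | RSVD | Best matrix-free algorithm |
|---|---|---|
| $g\le\beta^{-1}$ | $1$ | $1$ |
| $\beta^{-1}\le g\le1+\beta^{-1}$ | $n^{1-\beta g}$ | $n^{1-\beta g}$ |
| $g\ge1+\beta^{-1}$ | $n^{-\beta}$ | $n^{-\beta}$ |

Both thresholds, and the rate between them, therefore apply to every matrix-free algorithm in this model.

### 3.3 Sparse signals and community detection

**Corollary 2.** *Let Assumption 1 hold and let $T=o(n)$.*

*(i) If $X$ is bounded and centered and $\lambda<1$, then $\cos^2\Theta(\hat u,x)\to0$ in probability.*

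*(ii) Let $X=\pm1$ with equal probabilities. Any labels $\hat x\in\{\pm1\}^n$ computed from $\mathcal T$ misclassify, after the better global sign change, an expected fraction at least $\Phi(-\lambda\sqrt{q_*})-o(1)$ of the coordinates.*

For sufficiently sparse centered priors and Gaussian noise, recovery from the full matrix is possible for some $\lambda<1$ (Lelarge and Miolane, 2019). This region is conjectured to be hard for polynomial-time algorithms. Part (i) shows unconditionally that its matrix–vector complexity is $\Theta(n)$.

## References

Aras, E., K.-Y. Lee, A. Pananjady and T. Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.

Artstein, S., K. Ball, F. Barthe and A. Naor (2004). On the rate of convergence in the entropic central limit theorem. *Probab. Theory Related Fields* 129.

Bai, Z. D. and Y. Q. Yin (1988). Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. *Ann. Probab.* 16.

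Bakshi, A. and S. Narayanan (2023). Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*.

Ball, K., F. Barthe and A. Naor (2003). Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119.

Benaych-Georges, F. and R. R. Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

Celentano, M., A. Montanari and Y. Wu (2020). The estimation error of general first order methods. *COLT*.

Chen, W.-K. and W.-K. Lam (2021). Universality of approximate message passing algorithms. *Electron. J. Probab.* 26.

Chewi, S., J. de Dios Pont, J. Li, C. Lu and S. Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*.

Dereziński, M., E. N. Epperly and R. A. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Gorini, N., C. Jones, D. Kunisky and L. Pesenti (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

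Guo, D., Y. Wu, S. Shamai and S. Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57.

Halko, N., P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.

Kacham, P. and D. P. Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

Lelarge, M. and L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173.

Lesieur, T., F. Krzakala and L. Zdeborová (2015). MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*.

Montanari, A. and R. Venkataramanan (2021). Estimation of low-rank matrices via approximate message passing. *Ann. Statist.* 49.

Montanari, A. and A. S. Wein (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*.

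Montanari, A. and Y. Wu (2024). Statistically optimal first order algorithms: a proof via orthogonalization. *Inf. Inference*.

Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Simchowitz, M., A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Zhang, Yichi and M. Tang (2022). Perturbation analysis of randomized SVD and its applications to statistics. arXiv:2203.10262.

Zhang, Yihan (2026). Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials. arXiv:2609.28781.

# Supplementary File

## S1 Future directions

Theorem 1 does not identify the optimal accuracy when $T/n$ tends to a positive constant. Rectangular matrices, unequal variances and dependent spikes are also not treated here. For discrete data, Remark 3 shows that a lower bound would have to account for finite precision.

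## S2 Proofs for Section 2

### S2.1 Preliminaries

We append the output $\hat u$ as a query in one extra round, and increase $T$ by one accordingly. Put $\delta=T/n\in[1/n,1]$ and $u=x/\sqrt n$. Let $\mathcal V_t$ be the span of the queries in rounds $1,\dots,t$, with $\mathcal V_0=\{0\}$. The space $\mathcal V_{t+1}$ is determined by the transcript of the first $t$ rounds.

For an integer $L\ge1$, let $[v]$ be the vector $v$ with each coordinate clipped to $[-L,L]$, and put $\bar x=[x]$. Define
$$
h(v)=\frac{\|\bar x\|^2-\|\bar x-v\|^2}{n}=\frac1n\sum_j(2\bar x_jv_j-v_j^2),\qquad \Gamma(\mathcal V)=\sup_{v\in\mathcal V}h([v]).
$$
Then $0\le\Gamma(\mathcal V)\le\|u\|^2$, and $\Gamma$ is nondecreasing in $\mathcal V$. We track $\Gamma(\mathcal V_t)$ over the rounds.

### S2.2 Technical lemmas

**Lemma S1.** *Let $P$ be the orthogonal projection onto $\mathcal V$. Let $y$ be the vector of least norm with $\|y\|_\infty\le L/\sqrt n$ and $Py=P\bar x/\sqrt n$. Then $\|P\bar x\|^2/n\le\|y\|^2\le\Gamma(\mathcal V)$.*

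*Proof.* The first inequality is immediate. For $\Lambda>0$, let $z$ minimize $\|z\|^2+\Lambda\|P(z-\bar x)\|^2$ over the cube $[-L,L]^n$. Optimality gives
$$
\langle z-\Lambda P(\bar x-z),\,z'-z\rangle\ge0\quad\text{for all $z'$ in the cube}.
$$
Thus $z=[v]$ with $v=\Lambda P(\bar x-z)\in\mathcal V$. Taking $z'=\bar x$ gives $\langle z,\bar x-z\rangle\ge\Lambda\|P(\bar x-z)\|^2$. Hence
$$
\|z\|^2\le2\langle z,\bar x\rangle-\|z\|^2\le n\Gamma(\mathcal V),
$$
and $P(\bar x-z)\to0$ as $\Lambda\to\infty$. Any limit point of $z/\sqrt n$ is feasible for $y$. ∎

**Lemma S2.** *Let $\dim\mathcal V\le T$ and let $m\ge1$ be an integer. Round each coordinate of $[v]$ down to a multiple of $1/m$. As $v$ ranges over $\mathcal V$, this produces at most $(9Lm/\delta)^T$ vectors. Rounding changes each term $2\bar x_j[v]_j-[v]_j^2$ by at most $4L/m$.*

*Proof.* The rounded vector is determined by the set of pairs $(j,\theta)$ with $v_j\ge\theta$, where $\theta$ runs over the grid in $[-L,L]$. There are at most $3Lmn$ pairs. The functions $(j,\theta)\mapsto v_j-\theta$ form an affine space of dimension at most $T$, so these sets have VC dimension at most $T$. Sauer's lemma gives the bound $(3eLmn/T)^T$. Finally, $b\mapsto2\bar x_jb-b^2$ is $4L$-Lipschitz on $[-L,L]$. ∎

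**Lemma S3.** *For every $\epsilon>0$ there is a compactly supported $\tau\in C^2(\mathbb R)$ such that, with $w=V''\tau^2+(\tau')^2$,*
$$
\int\tau\rho=1,\qquad \kappa:=\int w\rho\le1+\epsilon .
$$

*Proof.* For $\tau\in C_c^2$ put $\tau^*=V'\tau-\tau'=-(\tau\rho)'/\rho$. The products $\tau\rho$ range over all of $C_c^2$. Hence any $f\in L^2(\rho)$ orthogonal to every $\tau^*$ has zero weak derivative and is constant. The centered function $t\mapsto t$ is therefore an $L^2(\rho)$ limit of functions $\tau^*$. Integration by parts gives
$$
\int\tau\rho=\int t\,\tau^*(t)\rho(t)\,dt,\qquad \int w\rho=\int(\tau^*)^2\rho .
$$
Both tend to $\int t^2\rho(t)\,dt=1$ along the approximating sequence. Dividing $\tau$ by $\int\tau\rho$ finishes the proof. ∎

The next lemma is the main step. Fix $\tau$, the vector $x$ and the seed, and put $\xi=\hat M-\lambda n^{-1/2}xx^\top$. Let $P$ be the projection onto the span of all queries. Let $y$ be any function of the transcript with
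$$
\|y\|_\infty\le L/\sqrt n,\qquad \|y\|\le\|u\|.
$$
This function may depend on the fixed $x$. Define the matrices $A=(\tau(\xi_{jk})-1)$ and $B=(w(\xi_{jk})-\kappa)$, and put
$$
r_i=\|u\|P_{ii}^{1/2}+\|P(u-y)\|+\|P(y\circ A_i)\|+L\sqrt\delta,\qquad \omega_i=|\langle B_i,y\circ y\rangle| .
$$
We have $\sum_iP_{ii}\le T$ and
$$
\sum_i\|P(y\circ A_i)\|^2=\|P\operatorname{diag}(y)A\|_F^2\le L^2\delta\|A\|^2.
$$
Therefore, however $P$ and $y$ depend on $\xi$,
$$
\frac1n\sum_ir_i^2\le4\Big\{\|u\|^2\delta+\|P(u-y)\|^2+L^2\delta\Big(1+\frac{\|A\|^2}{n}\Big)\Big\},\qquad
\frac1n\sum_i\omega_i^2\le\frac{\|B\|^2L^2\|y\|^2}{n^2}. \tag{S1}
$$
When the signal is $x$, the matrices $A$ and $B$ are symmetric with bounded, centered, independent entries on and above the diagonal. Hence $\mathbb E\|A\|^2+\mathbb E\|B\|^2\le Cn$.

Now fix $i$. Let $\mathbb P_s$ be the law of the data when the signal vector is $x+se_i$. The definitions of $\xi$ and $y$ continue to refer to $x$.

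**Lemma S4.** *Suppose $|s|\lambda L\le c\sqrt n$. There are a transcript-preserving map $\phi_s$, a positive variable $Z_s$, and a variable $N$ not depending on $s$, such that $\|\phi_s(\xi)-\xi\|_F\le C|s|\lambda\|u\|$ and*
$$
\mathbb E_sf(\xi)=\mathbb E_0\big[f(\phi_s(\xi))\,Z_s\big]\quad\text{for all measurable }f\ge0, \tag{S2}
$$
$$
\Big|\log Z_s-sN+\frac{s^2\lambda^2\kappa\|y\|^2}{2}-\frac{s^2\lambda V'(\xi_{ii})}{\sqrt n}\Big|
\le Cs^2\lambda^2\big\{\omega_i+\|y\|r_i+(1+s^2)r_i^2+|s|\lambda\|y\|^2r_i\big\}. \tag{S3}
$$
*The constants depend only on $\rho$ and $\tau$.*

*Proof.* **Step 1: change of variables.** The matrices that produce a given transcript form an affine space parallel to $\mathcal K=\{H=H^\top:HP=0\}$. Call it a fiber.

Lebesgue measure on symmetric matrices is a mixture of Lebesgue measures on the fibers. This follows by induction on the number of queries. On a fiber of the earlier queries, the next query is constant and its answer is an affine function, so Fubini's theorem applies.

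The Frobenius-orthogonal projection onto $\mathcal K$ is $\mathcal RH=(I-P)H(I-P)$. It satisfies
$$
\|H-\mathcal RH\|_F^2\le2\|PH\|_F^2. \tag{S4}
$$
Write $e_i\odot v=e_iv^\top+ve_i^\top$. Under $\mathbb P_s$, the matrix $\xi$ is distributed as $E+\Delta_s$, where
$$
\Delta_s=s\lambda\,e_i\odot u+s^2\lambda n^{-1/2}e_ie_i^\top .
$$
Set $a_j=y_j\tau(\xi_{ij})$ and define
$$
\phi_s(\xi)=\xi+s\lambda\,\mathcal R\big(e_i\odot(u-a)\big).
$$
This map sends each fiber into itself and satisfies the stated norm bound.

On a fiber, $P$ and $y$ are constant. The derivative of $\phi_s$ along $\mathcal K$ is therefore $I-s\lambda\mathcal{RDR}$. Here $\mathcal D$ multiplies the entries $(i,j)$ and $(j,i)$ by
$$
d_j=(1+\mathbf 1\{j=i\})\,y_j\tau'(\xi_{ij})
$$
and sets all other entries to zero. The operator $\mathcal D$ is self-adjoint with norm at most $CL/\sqrt n$. For small $c$, the map $\phi_s-\mathrm{id}$ is thus $\frac12$-Lipschitz on each fiber, and $\phi_s$ is a diffeomorphism of the fiber. Changing variables fiber by fiber gives (S2), with
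$$
\log Z_s=-\sum_{j\le k}\Big\{V\big((\phi_s(\xi)-\Delta_s)_{jk}\big)-V(\xi_{jk})\Big\}+\log\det(I-s\lambda\mathcal{RDR}). \tag{S5}
$$

**Step 2: the density term.** Let $H^\circ$ be $e_i\odot a$ with its diagonal removed, and let
$$
H'=2a_ie_ie_i^\top+(I-\mathcal R)\big(e_i\odot(u-a)\big).
$$
Then
$$
\phi_s(\xi)-\Delta_s=\xi-s\lambda(H^\circ+H')-s^2\lambda n^{-1/2}e_ie_i^\top .
$$
Since $u-a=(u-y)-y\circ A_i$, inequality (S4) gives $\|H'\|_F\le Cr_i$. Also $\|H^\circ\|_F\le C\|y\|$, and each entry of $H^\circ$ has modulus at most $CL/\sqrt n\le Cr_i$.

By Taylor's formula, the first term of (S5) equals
$$
s\lambda\sum_{j\le k}V'(\xi_{jk})(H^\circ+H')_{jk}-\frac{s^2\lambda^2}{2}\sum_jy_j^2(V''\tau^2)(\xi_{ij})+\frac{s^2\lambda V'(\xi_{ii})}{\sqrt n},
$$
up to three errors:

- Dropping $H'$ from the quadratic term, and including the index $j=i$, costs $Cs^2\lambda^2(\|y\|r_i+r_i^2)$, because $V''$ is bounded.
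- Evaluating $V''$ at $\xi_{ij}$ instead of an intermediate point costs $C|s|^3\lambda^3\|y\|^2r_i$, because $V''$ is Lipschitz.
- The remainder from the diagonal shift $s^2\lambda n^{-1/2}$ is at most $C(|s|^3+s^4)\lambda^2r_i^2$, because $r_i\ge n^{-1/2}$.

**Step 3: the determinant.** We have $\operatorname{tr}\mathcal D^2=\sum_jd_j^2\le C\|y\|^2$. Applying (S4) to the coordinate basis of symmetric matrices gives
$$
0\le\operatorname{tr}\mathcal D^2-\operatorname{tr}(\mathcal{RDR})^2\le2\|(I-\mathcal R)\mathcal D\|_{\rm HS}^2\le2\sum_jd_j^2(P_{ii}+P_{jj})\le Cr_i^2 .
$$
Expanding the logarithm, the second term of (S5) is
$$
-s\lambda\operatorname{tr}(\mathcal{RDR})-\frac{s^2\lambda^2}{2}\sum_jy_j^2\,\tau'(\xi_{ij})^2+O\big(s^2\lambda^2r_i^2+|s|^3\lambda^3\|y\|^2r_i\big).
$$
Let $sN$ be the sum of the terms linear in $s$ from Steps 2 and 3. The two quadratic sums combine to $\sum_jy_j^2w(\xi_{ij})$, which is within $\omega_i$ of $\kappa\|y\|^2$. This proves (S3). ∎

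We now turn the expansion into a comparison with the scalar Gaussian problem. Put
$$
D_i=r_i+\omega_i+|\xi_{ii}|/\sqrt n .
$$
For an event $\mathcal E$ determined by the transcript, put $\nu_i=\operatorname{Var}_0\{\mathbb P_0(\mathcal E\mid\xi_i)\}$, where $\xi_i$ is the $i$th row of $\xi$.

**Lemma S5.** *Fix $\lambda,\tau,K$ and $\gamma>0$. Let $\ell(z,b)\ge0$ be bounded, measurable, continuous in $b$, and zero for $|z|>K$. Consider a sequence of instances of the preceding setting in which*
$$
\|u\|^2\le2,\qquad |x_i|\le K,\qquad \lambda^2\kappa\|y\|^2\le\gamma,\qquad \mathbb E_0\min(D_i,1)\to0,\qquad \nu_i\to0 .
$$
*Then, for any functions $\hat x_i$ of the transcript,*
$$
\int\mathbb E_{z-x_i}\big[\ell(z,\hat x_i)\mathbf 1_{\mathcal E}\big]\,\pi(dz)\ \ge\ \mathbb P_0(\mathcal E)\,R_\ell(\gamma)-o(1).
$$

*Proof.* Passing to a subsequence, assume $\mathbb P_0(\mathcal E)\to p$ and $x_i\to z_0$. All estimates below are uniform over bounded $s$. Since $L/\sqrt n\le D_i$, we have $L/\sqrt n\to0$, so Lemma S4 applies for large $n$.

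Because $\int V'\rho=0$ and $V''$ is bounded,
$$
\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\le C\|\Delta_s\|_F^2=O(1).
$$
Hence $\mathbb P_s$ is contiguous to $\mathbb P_0$. The two laws differ only in row $i$, so $\mathbb P_s(\mathcal E)=\mathbb E_s\,\mathbb P_0(\mathcal E\mid\xi_i)$. Contiguity and $\nu_i\to0$ give
$$
\mathbb P_s(\mathcal E)\to p. \tag{S6}
$$

Choose $\eta_n\to0$ with $D_i/\eta_n\to0$ in $\mathbb P_0$-probability, and let $\mathcal G=\{D_i\le\eta_n\}$. The map $\phi_s$ preserves $P$ and $y$ and moves $\xi$ by $O(1)$ in Frobenius norm. Since $\tau$ and $w$ are Lipschitz, it changes $D_i$ by $O(L/\sqrt n)$. Thus $D_i(\xi)\le CD_i(\phi_s(\xi))$. By (S2) and contiguity,
$$
\mathbb E_0[Z_s\mathbf 1_{\mathcal G^c}]\le\mathbb P_s(D_i>\eta_n/C)\to0 .
$$
On $\mathcal G$, inequality (S3) gives $\log Z_s=sN-s^2\lambda^2\kappa\|y\|^2/2+o(1)$, with a deterministic bound on the error.

Put $\tilde N=N+(\gamma-\lambda^2\kappa\|y\|^2)^{1/2}\zeta$. Using (S2) and $\mathbb E_0Z_s=1$, and integrating out $\zeta$, we obtain
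$$
\mathbb E_sf(\mathcal T)=\mathbb E_0\big[f(\mathcal T)\,\mathbf 1_{\mathcal G}\,e^{s\tilde N-s^2\gamma/2}\big]+o(1), \tag{S7}
$$
uniformly over measurable $f$ with values in $[0,1]$.

Let $\mu_n=\mathbb P_0(\{\tilde N\in\cdot\}\cap\mathcal E\cap\mathcal G)$. By (S6) and (S7), $\int e^{st}\mu_n(dt)\to p\,e^{s^2\gamma/2}$ for every real $s$. The continuity theorem for Laplace transforms gives $\mu_n\to p\,N(0,\gamma)$ weakly.

Now apply (S7) with $s=z-x_i$ to $\ell(z,\hat x_i)\mathbf 1_{\mathcal E}$, and integrate over $z$. The left side of the claim is at least $\int\Psi(t,x_i)\,\mu_n(dt)-o(1)$, where
$$
\Psi(t,z')=\inf_b\int\ell(z,b)\,e^{(z-z')t-(z-z')^2\gamma/2}\,\pi(dz).
$$
The function $\Psi$ is nonnegative. It is continuous because the functions under the infimum are uniformly Lipschitz on compact sets. The limit inferior is therefore at least $p\,\mathbb E\Psi(\sqrt\gamma\zeta,z_0)$.

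The exponential in $\Psi(t,z_0)$ is the density of $N(\gamma(z-z_0),\gamma)$ relative to $N(0,\gamma)$. Observing such a variable is equivalent to observing $\sqrt\gamma z+\zeta$. Hence $\mathbb E\Psi(\sqrt\gamma\zeta,z_0)=R_\ell(\gamma)$. ∎

In the last lemma $x$ is random again. We allow the seed to contain a random set $S\subset\{1,\dots,n\}$, independent of $(x,E)$, together with the values $(x_j)_{j\in S}$.

**Lemma S6.** *Suppose $\mathbb E|S|=o(n)$, $L\to\infty$ and $L^2\delta\to0$. Suppose that the span $\mathcal V$ of all queries satisfies $\mathbb P\{\Gamma(\mathcal V)\le q\}\to1$. Let $\mathcal E$ be determined by $\mathcal T$, and let $\hat x_i$ be a function of $\mathcal T$ and $(x_j)_{j\ne i}$. Let $\ell$ be the squared loss or a loss as in Theorem 2. Then, for every $\gamma>\lambda^2q$,*
$$
\frac1n\sum_i\mathbb E\big[\ell(x_i,\hat x_i)\mathbf 1_{\mathcal E}\big]\ge\mathbb P(\mathcal E)R_\ell(\gamma)-o(1).
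$$

*Proof.* By Lemma S3, choose $\tau$ with $\lambda^2\kappa q\le\gamma$. Let $y$ be the vector of Lemma S1 when $\Gamma(\mathcal V)\le q$, and zero otherwise. In the first case $\|P(u-y)\|\le\|x-\bar x\|/\sqrt n$, which tends to zero in $L^2$.

Take $i$ uniformly at random. By (S1), $D_i\to0$ in probability. For fixed $x$ and seed, consider the Hoeffding decomposition of $\mathbf 1_{\mathcal E}$ in the independent entries of $\xi$. A nonempty set of entries is contained in at most two rows, so
$$
\sum_i\nu_i\le2\operatorname{Var}_0(\mathbf 1_{\mathcal E})\le\tfrac12 .
$$
Fix $K$. By Markov's inequality there is a sequence $b_n\to0$ such that the triple $(i,x,\text{seed})$ satisfies
$$
i\notin S,\qquad\|u\|^2\le2,\qquad|x_i|\le K,\qquad\mathbb E_0\min(D_i,1)\le b_n,\qquad\nu_i\le b_n
$$
with probability at least $1-\mathbb P(|X|>K)-o(1)$.

Let $\ell_K(z,b)=\ell(z,b)\mathbf 1\{|z|\le K\}$. For the squared loss, also clip $b$ to $[-K,K]$. Then $\ell_K\le\ell$, and $R_{\ell_K}(\gamma)\uparrow R_\ell(\gamma)$ as $K\to\infty$. Lemma S5 applies to $\ell_K$ along every sequence of the above triples, so its error term is uniform over them.

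On $\{i\notin S\}$, the coordinate $x_i$ has law $\pi$ given the seed and the other coordinates. Averaging Lemma S5 over the triples therefore gives
$$
\frac1n\sum_i\mathbb E[\ell(x_i,\hat x_i)\mathbf 1_{\mathcal E}]\ge\{\mathbb P(\mathcal E)-\mathbb P(|X|>K)\}R_{\ell_K}(\gamma)-o(1).
$$
Let $K\to\infty$. ∎

### S2.3 Proof of Theorem 1

Here $\delta\to0$, and we take $L=\lceil\delta^{-1/20}\rceil$. We show that for all fixed $q\ge0$ and $\epsilon>0$,
$$
\mathbb P\big\{\exists t:\ \Gamma(\mathcal V_t)\le q\ \text{ and }\ \Gamma(\mathcal V_{t+1})>F(q)+\epsilon\big\}\to0. \tag{S8}
$$

#### S2.3.1 Estimating $\Gamma$ from a few coordinates

Let $S$ contain each index independently with probability $1/L$. Define
$$
\hat h(v)=\frac Ln\sum_{j\in S}(2\bar x_jv_j-v_j^2),\qquad\hat\Gamma(\mathcal V)=\sup_{v\in\mathcal V}\hat h([v]).
$$
The original algorithm does not see $S$. Condition on $x$ and on its entire run, and apply Lemma S2 to its final query space with $m=L^2$.

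For each rounded vector, Hoeffding's inequality bounds the probability that $|\hat h-h|>1/L$ by $2\exp\{-2n/(9L^8)\}$. The logarithm of the number of rounded vectors is $O(n\delta\log(1/\delta))=o(n/L^8)$, and $n/L^8\ge cn^{3/5}$. Moreover, $|S|\le2n/L$ except with probability $e^{-2n/L^2}$. Hence, for large $n$, with probability at least $1-e^{-\sqrt n}$,
$$
|\hat h([v])-h([v])|\le13/L\qquad\text{for all }t\text{ and all }v\in\mathcal V_t. \tag{S9}
$$

#### S2.3.2 Stopping the algorithm

By continuity of $\operatorname{mmse}$, choose $q<q'<q''$ and $\gamma>\lambda^2q''$ with
$$
\operatorname{mmse}(\gamma)\ge1-F(q)-\epsilon/4 .
$$
We define a second algorithm, whose seed also contains $S$ and $(x_j)_{j\in S}$. It simulates the first. After $t=0,1,\dots$ rounds it computes $\mathcal V_{t+1}$, which needs no further product, and acts as follows.

1. If $\hat\Gamma(\mathcal V_{t+1})>F(q)+3\epsilon/4$, it stops and declares success. It outputs some $\hat x=[v]$ with $v\in\mathcal V_{t+1}$ and $\hat h(\hat x)>F(q)+3\epsilon/4$.
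2. Otherwise, if $\hat\Gamma(\mathcal V_{t+1})>q'$, it stops without success.
3. Otherwise it performs round $t+1$. If that was the last round, it stops without success.

Let $\mathcal E$ be the event of success, and set $\hat x=0$ off $\mathcal E$. Both $\mathcal E$ and $\hat x$ are determined by the transcript of the second algorithm.

For large $n$, the event in (S8) together with (S9) implies $\mathcal E$. Indeed, by monotonicity of $\Gamma$, rule 2 cannot apply before time $t$, and rule 1 applies at time $t$ at the latest. It remains to show that $\mathbb P(\mathcal E)\to0$.

The span $\mathcal V$ of the queries actually performed satisfies $\hat\Gamma(\mathcal V)\le q'$. Hence $\Gamma(\mathcal V)\le q''$ whenever (S9) holds and $n$ is large. Lemma S6 with the squared loss gives
$$
n^{-1}\mathbb E\big[\|x-\hat x\|^2\mathbf 1_{\mathcal E}\big]\ge\{1-F(q)-\epsilon/4\}\,\mathbb P(\mathcal E)-o(1). \tag{S10}
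$$
On the other hand, $\mathcal E$ and (S9) imply
$$
n^{-1}\|\bar x-\hat x\|^2\le\|u\|^2-F(q)-3\epsilon/4+13/L .
$$
When (S9) fails, the left side is still at most $4L^2$, and $L^2e^{-\sqrt n}\to0$. Also $\mathbb E\big|\|u\|^2-1\big|\to0$ and $n^{-1}\mathbb E\|x-\bar x\|^2\to0$. Therefore
$$
n^{-1}\mathbb E\big[\|x-\hat x\|^2\mathbf 1_{\mathcal E}\big]\le\{1-F(q)-3\epsilon/4\}\,\mathbb P(\mathcal E)+o(1). \tag{S11}
$$
Comparing (S10) and (S11) gives $\mathbb P(\mathcal E)\to0$, which proves (S8).

#### S2.3.3 Conclusion

Take any $q$ with $F(q)<q$, and apply (S8) with $\epsilon=q-F(q)$. Since $\Gamma(\mathcal V_0)=0$, the sequence $\Gamma(\mathcal V_t)$ never exceeds $q$, with probability tending to one. The final query space $\mathcal V$ therefore satisfies
$$
\Gamma(\mathcal V)\le q_*+o_{\mathbb P}(1). \tag{S12}
$$
For a fixed number $g$ of rounds, apply (S8) successively $g+1$ times and use the continuity of $F$. This gives $\Gamma(\mathcal V_{g+1})\le q_g+o_{\mathbb P}(1)$.

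The output $\hat u$ lies in the final query space. By Lemma S1,
$$
|\langle\hat u,u\rangle|\le\Gamma(\mathcal V)^{1/2}+\|x-\bar x\|/\sqrt n .
$$
The last term tends to zero and $\|u\|\to1$ in probability, which proves both claims. ∎

### S2.4 Proof of Theorem 2

By (S12), Lemma S6 applies for every $q>q_*$, with $S$ empty and $\mathcal E$ the sure event. It gives the lower bound $R_\ell(\gamma)$ for every $\gamma>\lambda^2q_*$. The law of $(X,\sqrt\gamma X+\zeta)$ is continuous in $\gamma$ in total variation, and $\ell$ is bounded. Hence $R_\ell$ is continuous, and we may let $\gamma\downarrow\lambda^2q_*$. ∎

### S2.5 Proof of Theorem 3

Take $L=\lceil10\sqrt{\log n}\rceil$, and put $\varpi=\delta\log n$ and $p_t=\mathbb E\Gamma(\mathcal V_t)\le1$. By decreasing $c$, we may assume that $\varpi$ is small and $n$ is large. Since $\mathbb P(x\ne\bar x)\le2n^{-49}$, exchanging $x$ and $\bar x$ in the expectations below costs $O(n^{-10})$.

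Let $\mathcal T_t$ be the transcript of the first $t$ rounds. Let $J_{t,i}$ be its Fisher information about $x_i$, given the seed and the other coordinates. Put $J_t=n^{-1}\sum_i\mathbb EJ_{t,i}$, so that $J_0=0$. These quantities are well defined: $\rho$ has finite Fisher information, and differentiability in quadratic mean passes to any statistic.

#### S2.5.1 Bounding $J_t$

Choose $\tau$ with $\kappa\le1+\epsilon/2$. Apply Lemma S4 to the first $t$ rounds, with $y$ from Lemma S1. By (S2), the likelihood ratio of the transcript is $\varrho_s=\mathbb E_0[Z_s\mid\mathcal T_t]$. Jensen's inequality gives
$$
\mathbb E_0[\varrho_s-1-\log\varrho_s]\le-\mathbb E_0\log Z_s .
$$
As $s\to0$, the ratio $(\varrho_s-1)/s$ converges in probability to the score. By Fatou's lemma, the left side is at least $s^2J_{t,i}/2-o(s^2)$.

Add the inequalities for $s$ and $-s$, and use (S3). The terms $sN$ cancel and $\mathbb E_0V'(\xi_{ii})=0$. Letting $s\to0$ gives
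$$
J_{t,i}\le\lambda^2\,\mathbb E_0\big[\kappa\|y\|^2+C(\omega_i+\|y\|r_i+r_i^2)\big].
$$
Now average over $i$, $x$ and the seed. We have $\mathbb E\|y\|^2\le p_t$. By (S1), the mean of $r_i^2$ is at most $C\varpi$, and the mean of $\omega_i$ is at most $C(p_t\varpi)^{1/2}$. Thus
$$
J_t\le\lambda^2\{\kappa p_t+C(p_t\varpi)^{1/2}+C\varpi\}\le\lambda^2\{(1+\epsilon)p_t+C\varpi\}. \tag{S13}
$$

#### S2.5.2 Bounding $p_{t+1}$

We use two standard facts about $x\sim N(0,I_n)$. Efroimovich's inequality (see Aras et al., 2019) bounds the mutual information by
$$
I(x;\mathcal T_t)\le\tfrac n2\log(1+J_t).
$$
The Gaussian rate–distortion bound states that $\mathbb E\|x-v\|^2\ge n\,e^{-2I(x;v)/n}$ for every random vector $v$.

Apply Lemma S2 to $\mathcal V_{t+1}$ with $m=n^5$, and let $v$ maximize $h$ among the rounded vectors. Given $\mathcal T_t$, this vector takes at most $e^{Cn\varpi}$ values. Hence $I(x;v)\le I(x;\mathcal T_t)+Cn\varpi$. Also $h(v)\ge\Gamma(\mathcal V_{t+1})-4L/m$. It follows that
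$$
1-p_{t+1}\ge\frac{e^{-C\varpi}}{1+J_t}-n^{-3}. \tag{S14}
$$

#### S2.5.3 Conclusion

Inequality (S14) implies $p_{t+1}\le J_t+C\varpi$. With $\alpha=(1+\epsilon)\lambda^2$, inequality (S13) then gives $J_{t+1}\le\alpha J_t+C\lambda^2\varpi$. Since $J_0=0$ and $\alpha-1\ge\epsilon\lambda^2$, we obtain $J_g\le C\varpi\alpha^g$. For small $c$, (S13) and $p_g\le1$ also give $J_g\le(1+2\epsilon)\lambda^2$.

Since $\hat u\in\mathcal V_{g+1}$, Lemma S1 yields
$$
\mathbb E\big[\|u\|^2\sin^2\Theta(\hat u,x)\big]\ge1-p_{g+1}-O(n^{-10}).
$$
The event $\|u\|^2>1+\epsilon$ contributes an exponentially small amount to the left side. Because $\lambda\le n$, all additive errors are $o(1/(1+J_g))$. Using (S14) with $t=g$, we get
$$
\mathbb E\sin^2\Theta(\hat u,x)\ge\frac{1-5\epsilon}{1+\min\{\lambda^2,C\varpi\alpha^g\}}
$$
for small enough $c$. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. ∎

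## S3 Proofs for Section 3

**Proof of Corollary 1.** The upper bound is Theorem 1, and for $\lambda\le1$ nothing more is needed. Let $\lambda>1$. The extreme eigenvalues of $E/\sqrt n$ converge to $\pm2$ (Bai and Yin, 1988). The direction of $x$ is uniform and independent of $E$, and $\|u\|\to1$. By Theorems 2.1 and 2.2 of Benaych-Georges and Nadakuditi (2011),
$$
\hat\sigma_1/\sqrt n\to\lambda+\lambda^{-1},\qquad\hat\sigma_2/\sqrt n\to2,\qquad\cos^2\Theta(\hat u_{\rm svd},x)\to1-\lambda^{-2}
$$
in probability. Since $2/(\lambda+\lambda^{-1})<1$, the right side of (1.1) tends to zero when $C_\lambda$ is large enough. ∎

**The rates in Section 3.2.** With probability $1-O(n^{-3})$, we have $\|E\|\le C\sqrt n$ and $\|u\|^2\ge1/2$. Weyl's inequality and the Davis–Kahan theorem then give $\hat\sigma_2/\hat\sigma_1\le C/\lambda$ and $\sin\Theta(\hat u_{\rm svd},x)\le C/\lambda$. By (1.1),
$$
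\mathbb E\sin^2\Theta(\hat u_g,x)\le C(n^{-\beta}+n^{1-\beta g}).
$$
Theorem 3 with $T\asymp\log n$ gives the lower bound $c\min\{1,\ n^{-\beta}+n^{1-\beta g}/\log^2n\}$ for every algorithm. ∎

**Proof of Corollary 2.** (i) For bounded centered $X$, we have $\operatorname{mmse}(\gamma)=1-\gamma+O(\gamma^2)$ as $\gamma\to0$ (Guo et al., 2011). Thus $F(q)<q$ for all small $q>0$, so $q_*=0$ and Theorem 1 applies.

(ii) Add to the seed a variable $\theta$ uniform on $[-\sqrt n,\sqrt n]$, and set
$$
\tilde x_i=\hat x_i\operatorname{sign}\Big(\sum_{j\ne i}\hat x_jx_j-\theta\Big).
$$
With probability $1-O(n^{-1/2})$, these $n$ signs coincide. On that event the error fraction of $\tilde x$ is within $O(n^{-1/2})$ of the smaller error fraction of $\pm\hat x$. Apply Theorem 2 to $\tilde x$, with $\ell(z,b)$ equal to $(1-zb)/2$ clipped to $[0,1]$. For this loss $R_\ell(\gamma)=\Phi(-\sqrt\gamma)$, which gives the claim. ∎
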